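# A SHORT CONVERGENCE PROOF FOR THE SOLODOV–SVAITER PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the projection method of Solodov and Svaiter converges to a solution of a variational inequality problem on a closed convex subset of $\Re^n$. The assumptions are the original ones: the function is continuous, a solution exists, and every solution satisfies the Minty inequality. The proof rests on the observation that, near a feasible point which is not a solution, the linesearch can return only finitely many stepsizes. One may therefore hold the stepsize fixed along a subsequence and take limits in the two inequalities that define the method. This replaces both the usual estimate of the residual and the case analysis that follows it. Under the same assumptions we also prove convergence of the variant with coordinated stepsizes. An example shows that assuming the Minty inequality for only one solution is not enough.

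**Key words.** variational inequalities, projection methods, Armijo linesearch, Fejér monotonicity

**AMS subject classifications.** 65K15, 90C25, 90C33

## 1. Introduction.

Given a closed convex set $C\subset\Re^n$ and a continuous function $F:\Re^n\to\Re^n$, the variational inequality problem VI$(F,C)$ asks for a point $x^*$ with

$$x^*\in C,\qquad \langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in C. \tag{1.1}$$

Write $S$ for the set of such points. Our standing assumptions are that $S\neq\emptyset$ and that every solution satisfies the Minty inequality:

$$\langle F(x),x-x^*\rangle\ge 0\quad\text{for all } x\in C \text{ and all } x^*\in S. \tag{1.2}$$

Monotone and pseudomonotone functions have property (1.2).

Solodov and Svaiter [12] introduced a method for this problem that descends from the extragradient method [8] and uses the search strategy of Iusem and Svaiter [7]. At the iterate $x^i$, an Armijo search along the projected residual $r(x^i)$ gives a stepsize $\eta_i$ and a point $z^i=x^i-\eta_i r(x^i)$. This point determines a halfspace $H_i$ that contains $S$ but not $x^i$, and $x^{i+1}$ is the point of $C\cap H_i$ nearest to $x^i$. Their main result [12, Theorem 2.1] is that, under the assumptions above, the whole sequence converges to a solution. Our purpose is to simplify its proof.

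The original proof first shows that $x^{i+1}$ is unchanged if $x^i$ is projected onto $H_i$ beforehand, and then computes with the explicit formula for that projection. Later analyses of related methods avoid this detour. They apply the basic projection inequality directly to $C\cap H_i$, as in He [6] and [2, Proposition 3.7], and they bound the residual in terms of the length of the step, as in [6], [3, Theorem 4.10], and [11, Lemma 4.2]. Together these devices give the shortest earlier argument that we know. Besides showing that the iterates are bounded and the steps tend to zero, it has four parts:

- (a) a proof that each linesearch is finite;
- (b) a bound on $\{F(z^i)\}$, and from it an estimate giving $\eta_i\|r(x^i)\|^2\to0$;
- (c) a limit argument for the case where the stepsizes do not tend to zero;
- (d) another limit argument, at the last rejected trial point, for the case where they do.

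This pattern is common to [12, 6, 3, 11, 4].

Our proof keeps (a) and replaces (b), (c), and (d) by a single passage to the limit. The argument for (a) yields a *strict* inequality, which remains true at nearby points. Hence, if an accumulation point is not a solution, some subsequence approaches it with a constant stepsize. Along this subsequence the halfspaces $H_i$ have a limit. The accumulation point lies in the limiting halfspace because $x^{i+1}\in H_i$, and it lies outside because of the Armijo test.

Several ingredients are borrowed. The Fejér monotonicity argument is standard [1, Chapter 5], and it is used in [12], as is inequality (2.5) below. The principle that an Armijo rule behaves uniformly near a nonstationary point is classical in minimization; see Polak [10], and [9] for a recent instance. Our contribution is to use this principle to remove (b)–(d), which we have not seen done for the present method.

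Section 2 contains the proof. It also gives a complete proof of [12, Theorem 2.2], on a variant of the method, for which [12] provides a sketch. Section 3 shows that (1.2) cannot be weakened to a condition on a single solution. Neither addition is needed for the main theorem.

## 2. The method and its convergence.

Let $P_B[u]$ denote the point of a nonempty closed convex set $B$ nearest to $u$, and put

$$r(x):=x-P_C[x-F(x)].$$

ALGORITHM 2.1 (Solodov and Svaiter [12]). *The data are $x^0\in C$ and $\gamma,\sigma\in(0,1)$. Iteration $i$ stops the method if $r(x^i)=0$. If not, let $k_i$ be the least integer $k\ge0$ for which*

$$\langle F(x^i-\gamma^k r(x^i)),r(x^i)\rangle\ge\sigma\|r(x^i)\|^2, \tag{2.1}$$

*and set*

$$\eta_i=\gamma^{k_i},\qquad z^i=x^i-\eta_i r(x^i),$$

$$H_i=\{x\in\Re^n\mid\langle F(z^i),x-z^i\rangle\le0\},\qquad x^{i+1}=P_{C\cap H_i}[x^i].$$

We need only textbook facts about projections, whose proof is included for completeness.

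LEMMA 2.1. *Let $B\subset\Re^n$ be nonempty, closed, and convex. Then $P_B$ is continuous, and for $u\in\Re^n$, $p=P_B[u]$, and $y\in B$,*

$$\langle u-p,y-p\rangle\le0, \tag{2.2}$$

$$\|p-y\|^2\le\|u-y\|^2-\|p-u\|^2. \tag{2.3}$$

*Proof.* On $[0,1]$ the function $t\mapsto\|u-p-t(y-p)\|^2$ is least at $0$. Its derivative there is thus nonnegative, which is (2.2). Expanding $\|(u-p)-(y-p)\|^2$ gives (2.3). If $q=P_B[v]$, two uses of (2.2) give $\|p-q\|^2\le\langle u-v,p-q\rangle$, so $\|p-q\|\le\|u-v\|$. □

Thus $r$ is continuous, and (2.2) with $u=x-F(x)$ reads

$$\langle F(x)-r(x),\,y-x+r(x)\rangle\ge0\quad\text{for all } y\in C. \tag{2.4}$$

In particular, $r(x)=0$ implies $x\in S$, and the choice $y=x$ gives

$$\langle F(x),r(x)\rangle\ge\|r(x)\|^2\quad\text{for all } x\in C. \tag{2.5}$$

THEOREM 2.1. *Assume that $F$ is continuous, that $S\ne\emptyset$, and that* (1.2) *holds. Then Algorithm* 2.1 *is well defined, and it either stops at a point of $S$ or generates a sequence converging to a point of $S$.*

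*Proof.* Let $x\in C$ with $r(x)\neq0$. By (2.5), the continuity of $F$, and $\sigma<1$, there is an integer $m\ge0$ such that

$$\langle F(x-\gamma^m r(x)),r(x)\rangle>\sigma\|r(x)\|^2 .$$

With $m$ fixed, both sides are continuous in $x$, so the inequality holds on a neighborhood $U$ of $x$. Therefore

$$k_i\le m\quad\text{whenever } x^i\in U. \tag{2.6}$$

If $x^i\in C$ and $r(x^i)\ne0$, the choice $x=x^i$ shows that the linesearch is finite. The point $z^i$ lies between $x^i$ and $P_C[x^i-F(x^i)]$, hence in $C$, so (1.2) gives $S\subset C\cap H_i$. Thus $x^{i+1}$ exists and lies in $C$, and by (2.3)

$$\|x^{i+1}-x^*\|^2\le\|x^i-x^*\|^2-\|x^{i+1}-x^i\|^2\quad\text{for all } x^*\in S. \tag{2.7}$$

If the method stops, it does so at a zero of $r$, which is a solution. Otherwise (2.7) shows that $\{x^i\}$ is bounded and that $x^{i+1}-x^i\to0$.

Let $\hat x\in C$ be an accumulation point, and suppose that $r(\hat x)\ne0$. By (2.6) with $x=\hat x$, the iterates near $\hat x$ use only finitely many stepsizes. So there is a subsequence along which $x^i\to\hat x$ and $\eta_i$ equals a constant $\eta>0$. Along it, $x^{i+1}\to\hat x$ and $z^i\to\hat z:=\hat x-\eta r(\hat x)$. Taking limits in the relation $x^{i+1}\in H_i$ and in (2.1) with $k=k_i$, we get

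$$0\ \ge\ \langle F(\hat z),\hat x-\hat z\rangle\ =\ \eta\langle F(\hat z),r(\hat x)\rangle\ \ge\ \eta\sigma\|r(\hat x)\|^2\ >\ 0,$$

a contradiction. Hence $\hat x\in S$. By (2.7), the sequence $\{\|x^i-\hat x\|\}$ is nonincreasing. It has a subsequence tending to zero, so $x^i\to\hat x$. □

We turn to the second method of [12], in which the first projection has a stepsize of its own. For $\mu>0$ put $r(x,\mu):=x-P_C[x-\mu F(x)]$.

ALGORITHM 2.2 (Solodov and Svaiter [12]). *The data are $x^0\in C$, $\eta_{-1}>0$, $\gamma,\sigma\in(0,1)$, and $\theta>1$. Iteration $i$ forms $\mu_i=\min\{\theta\eta_{i-1},1\}$ and $d^i=r(x^i,\mu_i)$, and stops the method if $d^i=0$. If not, let $\eta_i$ be the first of the numbers $t=\mu_i,\gamma\mu_i,\gamma^2\mu_i,\dots$ for which*

$$\langle F(x^i-td^i),d^i\rangle\ge\frac{\sigma}{\mu_i}\|d^i\|^2. \tag{2.8}$$

*Set $z^i=x^i-\eta_id^i$, and obtain $H_i$ and $x^{i+1}$ from $z^i$ as in Algorithm* 2.1.

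Here $\eta_i$ depends on earlier iterations as well as on $x^i$. We therefore replace the local bound (2.6) by a bound along the whole sequence, at the cost of a few estimates.

THEOREM 2.2. *Under the assumptions of Theorem* 2.1, *Algorithm* 2.2 *is well defined, and it either stops at a point of $S$ or generates a sequence converging to a point of $S$.*

*Proof.* Let $x\in C$, $\mu\in(0,1]$, and $d=r(x,\mu)$. By (2.2),

$$\langle\mu F(x)-d,\,y-x+d\rangle\ge0\quad\text{for all } y\in C. \tag{2.9}$$

Add (2.9) with $y=x-r(x)$ to $\mu$ times (2.4) with $y=x-d$. This gives $\langle d-\mu r(x),d-r(x)\rangle\le0$. By the Cauchy–Schwarz inequality, $(\|d\|-\mu\|r(x)\|)(\|d\|-\|r(x)\|)\le0$, and we recover the known bounds (cf. [5, Lemma 1])

$$\mu\|r(x)\|\le\|d\|\le\|r(x)\|. \tag{2.10}$$

Also, (2.9) with $y=x$ gives $\langle F(x),d\rangle\ge\|d\|^2/\mu$. Since $\|r(x^i)\|\le\|d^i\|/\mu_i$, it follows that (2.8) holds whenever

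$$\|F(x^i-td^i)-F(x^i)\|\le(1-\sigma)\|r(x^i)\|. \tag{2.11}$$

By (2.10), the method stops exactly when $r(x^i)=0$. At any other iterate (2.11) holds for small $t$, so the linesearch is finite. As $\eta_i\le1$, we have $z^i\in C$, and the existence of $x^{i+1}\in C$ and (2.7) follow as before. If the method does not stop, then $\{x^i\}$ is bounded and $x^{i+1}-x^i\to0$. By (2.10), $\{d^i\}$ and $\{z^i\}$ are bounded too.

Suppose that $\|r(x^i)\|\ge\varepsilon>0$ for all $i$. Since $F$ is uniformly continuous on bounded sets, there is $\delta\in(0,1]$ such that (2.11) holds for all $i$ and all $t\in(0,\delta]$. So at each iteration either $\eta_i=\mu_i\ge\min\{\eta_{i-1},1\}$ or $\eta_i>\gamma\delta$. By induction, $\mu_i\ge\eta_i\ge\eta:=\min\{\eta_{-1},\gamma\delta\}$. Using $x^{i+1}\in H_i$, (2.8), and (2.10) in turn,

$$\langle F(z^i),x^i-x^{i+1}\rangle\ge\langle F(z^i),x^i-z^i\rangle\ge\frac{\sigma\eta_i}{\mu_i}\|d^i\|^2\ge\sigma\eta^2\varepsilon^2 .$$

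This is impossible, because the left side tends to zero.

Hence $\inf_i\|r(x^i)\|=0$. Since no $r(x^i)$ vanishes, some accumulation point $\hat x$ has $r(\hat x)=0$. Then (2.7) with $x^*=\hat x$ gives $x^i\to\hat x$. □

## 3. An example.

Suppose that the inequality in (1.2) is known for just one $x^*\in S$. The proof of Theorem 2.1 still shows that the iterates are bounded and that all their accumulation points are solutions. Subsequential convergence under this weaker assumption is known, and Ye and He [13] modify the method to obtain convergence of the whole sequence. For Algorithm 2.1 itself, the whole sequence need not converge.

Let $C=\Re^2$, let $J$ be the rotation through $\pi/2$, and put

$$F(x)=(\|x\|^2-1)Jx .$$

Then $r=F$, the set $S$ consists of the origin and the unit circle, and the inequality in (1.2) holds for $x^*=0$. Write $s_i=\|x^i\|^2-1$, and start with $s_0\in(0,1)$.

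If $s_i\in(0,1)$, the first trial point $z=x^i-s_iJx^i$ has $\|z\|^2=(1+s_i^2)\|x^i\|^2$ and $\langle z,x^i\rangle=\|x^i\|^2$. Hence

$$\langle F(z),r(x^i)\rangle=(\|z\|^2-1)\,s_i\|x^i\|^2\ge s_i^2\|x^i\|^2=\|r(x^i)\|^2,$$

so $z^i=z$ and $x^i\notin H_i$. The boundary of $H_i$ is the line through $0$ and $z^i$, and so $x^{i+1}=z^i/(1+s_i^2)$. This gives

$$s_{i+1}=\frac{s_i(1-s_i)}{1+s_i^2}\in(0,s_i),\qquad \frac1{s_{i+1}}-\frac1{s_i}=\frac{1+s_i}{1-s_i}\in\Big[1,\frac{1+s_0}{1-s_0}\Big].$$

Thus $s_i\to0$ and $\sum_i s_i=\infty$. Iteration $i$ turns the iterate clockwise through the angle $\arctan s_i$. These angles tend to zero and have an infinite sum, so every point of the unit circle is an accumulation point of $\{x^i\}$.

## 4. Concluding remarks.

For continuous $F$, with $S\ne\emptyset$ and (1.2), the convergence of Algorithm 2.1 follows from the projection inequality and from the fact that the number of backtracking steps is locally bounded on $C\setminus S$. The proof needs no auxiliary projection onto $H_i$, no bound on $\{F(z^i)\}$, no rejected trial point, and no division into cases. One observation gives both the finiteness of the linesearch and the fact that accumulation points are solutions. If neighborhoods are taken relative to $C$, the proofs of both theorems evaluate $F$ only at feasible points, so it suffices that $F$ be defined and continuous on $C$.

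## REFERENCES

Statement numbers in [2, 3, 11] refer to the arXiv versions.

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[2] J. Y. Bello-Cruz, R. Díaz Millán, and H. M. Phan, *Conditional extragradient algorithms for solving variational inequalities*, arXiv:1411.4338.

[3] R. S. Burachik and R. Díaz Millán, *A projection algorithm for non-monotone variational inequalities*, arXiv:1609.09569.

[4] L. Deng, R. Hu, and Y. Fang, *A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces*, arXiv:2006.04022.

[5] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984), pp. 936–964.

[6] Y. He, *A new double projection algorithm for variational inequalities*, J. Comput. Appl. Math., 185 (2006), pp. 166–173.

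[7] A. N. Iusem and B. F. Svaiter, *A variant of Korpelevich's method for variational inequalities with a new search strategy*, Optimization, 42 (1997), pp. 309–321.

[8] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon, 12 (1976), pp. 747–756.

[9] M. Lapucci and D. Scuppa, *Fully convergent projection-based methods with momentum under nonconvex geometric constraints*, arXiv:2607.22510.

[10] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

[11] Y. Shehu, O. S. Iyiola, X.-H. Li, and Q.-L. Dong, *Convergence analysis of projection method for variational inequalities*, arXiv:2101.09081.

[12] M. V. Solodov and B. F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim., 37 (1999), pp. 765–776.

[13] M. Ye and Y. He, *A double projection method for solving variational inequalities without monotonicity*, Comput. Optim. Appl., 60 (2015), pp. 141–150.
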